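\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Es}{\mathcal{E}_s}
\newcommand{\Ed}{\mathcal{E}_d}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Data Secrecy at Minimum Storage\\ when the Helper Nodes Can Be Chosen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effect of helper selection on the secrecy of distributed storage systems is studied. The systems use linear $(n,k)$ MDS codes and repair each node exactly, with optimal bandwidth, from $d>k$ helpers. If every set of $d$ helpers must be usable, the secure file size is known to decrease exponentially in the number $\ell$ of nodes whose repair is observed. It is shown that this is no longer true if the designer fixes one helper set for each node and $d\le n-2$. For fixed $n-k$ and $\ell\le k/3$, with field and node size unrestricted, the largest fraction of the stored data that can be kept secret is then of order $1/\ell$. Moreover, for fixed $d-k$ and $k\to\infty$, this fraction is of order $\min\{1,t/\ell\}$, where $t=n-1-d$ is the number of nodes left out of a repair. As $t/\ell\to\infty$, its limiting value is $1-1/(d-k+1)$, the same as for a single observed repair.
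\end{abstract}

\section{Introduction}\label{sec:intro}
We ask whether a distributed storage system (DSS) can keep more data secret by choosing which nodes take part in each repair. A DSS stores a file on $n$ nodes of size $\alpha$, so that any $k$ of them recover it. A failed node is rebuilt from data sent by $d$ helper nodes. If the nodes hold a maximum distance separable (MDS) code, the helpers must send at least $\alpha/(d-k+1)$ symbols each on average \cite{DGWWR}. Codes in which every helper sends just this amount are called minimum storage regenerating (MSR) codes.

Repair traffic is costly for secrecy. Suppose that an eavesdropper reads $\ell_1$ nodes and observes the repair of $\ell_2$ others. Goparaju, El Rouayheb, Calderbank and Poor \cite{GECP} proved that a linear MSR code with exact repair can protect at most
\begin{equation}\label{eq:old}
(k-\ell_1-\ell_2)\left(1-\frac{1}{d-k+1}\right)^{\ell_2}\alpha
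\end{equation}
symbols. For $d<n-1$, their proof restricts attention to $d+1$ nodes that repair one another. This is legitimate in their model, where every set of $d$ helpers must be usable. But when a single node fails, all the others are available, and the system is free to arrange that no $d+1$ nodes ever repair one another. This freedom cannot save bandwidth, since the bound $\alpha/(d-k+1)$ holds for each helper set separately. It is therefore natural to expect that it has little effect on secrecy.

The effect turns out to be large. In Section~\ref{sec:intuition} we describe an MSR code with $(n,k,d)=(202,100,101)$, $\alpha=2$ and a fixed helper set for each node. It protects $40$ symbols against $10$ observed repairs, whereas \eqref{eq:old} is less than one symbol. In that example half of the nodes are left out of each repair. Our main finding is that leaving out a single node already removes the exponential decay.

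\paragraph*{Contribution}
We consider linear MSR codes with exact repair in which the designer assigns one helper set to each node, with no limit on the field or the node size. For all $k<d\le n-2$, we construct codes that protect $c\,(k-\ell_1-2\ell_2)\alpha/\ell_2$ symbols, where $c>0$ depends only on $d-k$ and $n-d$. An upper bound shows that the order $1/\ell_2$ is optimal. For fixed $d-k$ and $k\to\infty$, we also determine the dependence on the number $n-1-d$ of idle nodes up to a constant factor, and we find the exact limit when this number is much larger than $\ell_2$. The general constructions are existence proofs, and their constants are poor.

\paragraph*{Related work}
Pawar et al.\ \cite{PRK} introduced secrecy under repair, and Shah et al.\ \cite{SRK} introduced the two kinds of compromised nodes. Rawat et al.\ \cite{RKSV} proved \eqref{eq:old} for $d=n-1$ and $\ell_2\le2$, before the general bound of \cite{GECP}. Codes that repair all nodes and attain it were given by Rawat \cite{Rawat} for $d=n-1$, and by Rameshwar and Kashyap \cite{RK} for every $d$ (with $\ell_1=0$). Huang et al.\ \cite{HPX} studied how secrecy is affected when the message of a helper varies with the helper set. These works on $d<n-1$ require every helper set to be usable, so our codes do not contradict them. Secure codes without the MDS constraint form a different problem, studied for example in \cite{TACB,SLTS}.

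Repair from a fixed table of helpers appears in fractional repetition codes \cite{ER}, and Ahmad and Wang \cite{AW} studied when helper selection improves the tradeoff between storage and bandwidth. Neither paper considers secrecy. Our codes borrow two known devices. Symbols are indexed by sets of nodes, as in layered codes \cite{TSAVK}, and a sparse parity-check matrix is filled with generic coefficients, as in \cite{SAK,RKV}.

\paragraph*{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. Section~\ref{sec:intuition} presents the example and the idea of the general construction. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists open problems.

\section{Problem Setting}\label{sec:model}

\subsection{System Model}
Node $i\in[n]=\{1,\dots,n\}$ stores a vector $W_i\in\F^\alpha$, where $\F$ is a finite field. The tuple $(W_1,\dots,W_n)$ belongs to a linear code of dimension $k\alpha$ in which any $k$ nodes determine the codeword. We assume $k<d\le n-1$ and write
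\[
s=d-k+1,\qquad t=n-1-d,\qquad r=n-k=s+t.
\]
For each node $j$, the designer fixes a set $N_j\subseteq[n]\setminus\{j\}$ of $t$ \emph{idle} nodes. The other $d$ nodes are the helpers of $j$. When $j$ fails, each helper $i$ sends $S_i^j=V_{i,j}W_i$, where $V_{i,j}$ is an $(\alpha/s)\times\alpha$ matrix, and these messages determine $W_j$. We put $V_{i,j}=0$ for $i\in N_j$. As in \cite{GECP}, $V_{i,j}$ also denotes the row space of the matrix, and only single failures are considered. We call such a code an \emph{MSR code with designated helpers}.

The bandwidth $\alpha/s$ is still optimal in this model. Indeed, for a uniform codeword, $W_j$ is independent of the contents of any $k-1$ helpers, so the other $s$ helpers must send $\alpha$ symbols in total.

\subsection{Eavesdropper Model}
The eavesdropper, Eve, knows the code and the sets $N_j$. She picks disjoint sets $\Es,\Ed\subseteq[n]$ of sizes $\ell_1\ge0$ and $\ell_2\ge1$, where $\ell_1+\ell_2<k$. She sees $W_i$ for $i\in\Es$, and all the messages $S_i^j$ for $j\in\Ed$. The set $\Ed$ is not restricted to systematic nodes. We write $S_i^A$ for $(S_i^j)_{j\in A}$.

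\subsection{Secrecy Capacity}
A uniform file of $M^{(s)}$ symbols is mapped, with the help of random keys, to a codeword from which it can be decoded. It is \emph{secure} if it is independent of Eve's view for all $\Es$ and $\Ed$. The secrecy capacity $C$ is the supremum of $M^{(s)}/\alpha$ over all fields, all $\alpha$ and all $(n,k,d)$ MSR codes with designated helpers. Thus $C/k$ is the fraction of the stored data that can be kept secret.

Let $\cK(\Es,\Ed)$ be the space of codewords for which Eve sees only zeros. Given her view, the codeword lies in a known coset of this space, so
\begin{equation}\label{eq:kernel}
M^{(s)}\le\min_{\Es,\Ed}\dim\cK(\Es,\Ed).
\end{equation}
Equality is attained by coset coding \cite{OW} once $|\F|$ is large in terms of $n$ and $\alpha$. To see this, let $M$ be the right side of \eqref{eq:kernel}. A generic linear map from the code to $\F^M$ is surjective on each of the finitely many spaces $\cK(\Es,\Ed)$. Store a uniformly random preimage of the file. Given Eve's view, the codeword is uniform on a coset, and so the file is still uniform.

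\section{Main Results}\label{sec:results}
We begin with a bound on sums of repair subspaces that holds however the helpers are chosen. It takes the place of \cite[Lemma 1]{GECP}.

\begin{lemma}\label{lem:sum}
Consider an MSR code with designated helpers, and let $1\le\ell<k$. If $A$ is a uniformly random set of $\ell$ nodes and $i$ is a uniformly random node outside $A$, then
\[
\mathbb{E}\,\dim\Big(\sum_{j\in A}V_{i,j}\Big)\ \ge\ \frac{\ell}{r+\ell-1}\,\alpha .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
The secrecy capacity with designated helpers satisfies
\[
C\le(k-\ell_1-\ell_2)\min\left\{1-\frac1s,\ \frac{r-1}{r+\ell_2-1}\right\}.
\]
\end{theorem}

\smallskip
For $t=0$ there is nothing to choose, and \eqref{eq:old} applies. The next theorem shows that for every $t\ge1$, the much slower decay in Theorem~\ref{thm:upper} is the true one.

\begin{theorem}\label{thm:one}
For all $s\ge2$ and $t\ge1$ there is a constant $c(s,t)>0$ such that, for all $k$, $\ell_1$ and $\ell_2$,
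\[
C\ \ge\ c(s,t)\,\frac{k-\ell_1-2\ell_2}{\ell_2}.
\]
\end{theorem}

\smallskip
Hence $C=\Theta(k/\ell_2)$ whenever $t\ge1$ and $\ell_1+2\ell_2\le2k/3$, with constants that depend only on $n-k$. A second construction makes use of many idle nodes.

\begin{theorem}\label{thm:many}
There is an absolute constant $K$ such that the following holds. If $t\ge Ks$ and $k$ is sufficiently large in terms of $s$ and $t$, then $C\ge(k-\ell_1-\ell_2)\sigma-r$ for all $\ell_1$ and $\ell_2$, where
\[
\sigma=\max\left\{1-\frac1s-\frac{161\,\ell_2}{r},\ \frac{\min\{1,r/\ell_2\}}{4000}\right\}.
\]
\end{theorem}

\smallskip
In both constructions the helpers send stored symbols without any computation. Together, the theorems give the order of the capacity of long codes.

\begin{corollary}\label{cor}
For each $s\ge2$ there is a constant $c_s>0$ such that, for all fixed $t\ge1$, $\ell_1$ and $\ell_2$, every limit point of $C/k$ as $k\to\infty$ lies between
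\[
c_s\min\{1,t/\ell_2\}\quad\text{and}\quad s\min\{1,t/\ell_2\}.
\]
For fixed $s$, these limit points tend to $1-1/s$ as $t/\ell_2\to\infty$.
\end{corollary}
\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:upper} and $r-1\le st$. The lower bounds follow from Theorem~\ref{thm:many} for $t\ge Ks$, and from Theorem~\ref{thm:one} for the finitely many other values of $t$.
\end{IEEEproof}

\section{Some Intuition}\label{sec:intuition}
We first give the example announced in the introduction. Let $k$ be even, $n=2k+2$, $d=k+1$ and $\alpha=2$. A codeword is determined by four vectors $f,g_1,g_2,h$ of length $k/2$. There are two clusters of $k+1$ nodes, and the $i$th nodes of the two clusters are partners. They store
\[
\big(x_{1,i}(f,g_1),\ y_i\big)\quad\text{and}\quad\big(x_{2,i}(f,g_2),\ y_i+z_i(f)\big).
\]
Here $x_{1,i}$, $x_{2,i}$ and $z_i$ are generic linear forms in the indicated variables, and $y_i$ is a generic form in all four vectors. A failed node of cluster $c$ takes the first symbols of the $k$ other nodes of its cluster, which determine $(f,g_c)$. It also takes the second symbol of its partner. This repairs it with one symbol per helper.

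To check the MDS property, take $k$ nodes, of which $a_c$ are in cluster $c$, and suppose they include $b$ pairs of partners. By symmetry let $a_1\ge a_2$, so that $b\le a_2\le k/2$. These nodes provide $b$ forms in $f$, $a_1$ forms in $(f,g_1)$ and $a_2$ forms in $(f,g_2)$. The first two families are independent since $b\le k/2$ and $b+a_1\le k$. The third is independent modulo $(f,g_1)$ since $a_2\le k/2$. The $k-b$ distinct forms $y_i$ then complete a basis.

Eve learns at most $f,g_1,g_2$ and one form $y_i$ for each compromised node. So $k/2-\ell_1-\ell_2$ symbols can be stored securely. The leak is small because the repairs keep drawing on the same part of the data, and rarely touch the rest.

We want the same effect when only one node is idle. Divide each node into layers, and let a repair read a fraction $p_a$ of layer $a$. Optimal bandwidth requires only that the $p_a$ have weighted average $1/s$. A layer with $p_0\approx1/\ell_2$ keeps a constant fraction of its symbols hidden after $\ell_2$ repairs. However, it needs about $1/p_0$ parity checks for each of its symbols in one node. It can therefore occupy only about $1/\ell_2$ of the node, and the other layers must make do with fewer checks than usual.

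By \eqref{eq:old}, this cannot be arranged when every helper set must work. With designated helpers we have one more degree of freedom. The checks used to repair $j$ may involve fewer symbols of the idle node than of a helper. Fewer unknowns must then be eliminated, so fewer checks are needed. The MDS property constrains this saving. But it concerns only $r$ nodes at a time, and so it imposes conditions only on polynomials of degree at most $r$ in the numbers $p_a$. We satisfy these with a partial fraction expansion whose size does not depend on $k$ or $\ell_2$.

\section{Proofs}\label{sec:proofs}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sum}]
Let the codeword be uniform and measure entropy in symbols of $\F$. Then $H(S_i^A)=\dim\sum_{j\in A}V_{i,j}$. Let $\delta_m$ be the average of this quantity over $|A|=m$ and $i\notin A$. We have $0=\delta_0\le\delta_1\le\cdots$.

List the nodes in random order $v_1,\dots,v_n$ and put $A_m=\{v_1,\dots,v_m\}$. Let $I$ consist of the $r$ nodes after $v_\ell$, and $J$ of the last $k-\ell$ nodes. Suppose we know $W_J$, the messages $S_i^{A_\ell}$ for $i\in I$, and the messages $S_{v_m}^{A_{m-1}}$ for $m\le\ell$. Then we can repair $v_1,\dots,v_\ell$ in turn, computing the messages of each node once it has been repaired. By the MDS property, $H(W_{A_\ell}\mid W_J)=\ell\alpha$. Averaging over the order gives
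\[
\ell\alpha\le\sum_{m=0}^{\ell-1}\delta_m+r\delta_\ell\le(r+\ell-1)\delta_\ell .
\]
\end{IEEEproof}

The passage from the lemma to secrecy follows \cite{RKSV,GECP}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Let $G$ be a set of $k-\ell_1-\ell_2$ uncompromised nodes. Eve's view and $W_G$ determine the codeword. So, with entropies computed for a uniform codeword,
\[
\dim\cK(\Es,\Ed)\le\sum_{i\in G}H(W_i\mid S_i^{\Ed})=\sum_{i\in G}\big(\alpha-H(S_i^{\Ed})\big).
\]
Choosing $\Es$, $\Ed$ and $G$ at random and using Lemma~\ref{lem:sum} and \eqref{eq:kernel} gives the second bound. For the first, fix a node $j$, choose $G$ among its helpers, and then choose $\Es$ and $\Ed\ni j$ outside $G$. Any $s$ helpers of $j$ send entropy at least $\alpha$ in total, so each sends exactly $\alpha/s$. Thus each term above is at most $\alpha-\alpha/s$.
\end{IEEEproof}

\medskip
We now reduce the construction of codes to inequalities between measures. A \emph{label} is a pair $(a,B)$ consisting of a \emph{level} $a\in\{0,\dots,L\}$ and a set $B\subseteq[n]$. Every stored symbol and every parity check will have a label, and $B$ will list the nodes whose repair involves it. We order labels by putting $(a,B)\le(a',B')$ if $a\le a'$ and $B\subseteq B'$. An \emph{up-set} is a set of labels closed under going up in this order, and a \emph{down-set} is the complement of an up-set.

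For a nonnegative measure $\mu$ on labels, $|\mu|$ denotes its total mass and $\mu^j$ its restriction to the labels with $j\in B$. We write $\mu\preceq\nu$ if $\mu(U)\le\nu(U)$ for every up-set $U$. Note that $\mu\preceq\nu$ implies $\mu^j\preceq\nu^j$.

\begin{lemma}\label{lem:code}
Fix the idle sets $N_j$. Let $\rho,\pi_1,\dots,\pi_n$ be nonnegative rational measures on labels such that:
\begin{itemize}
\item[(a)] $|\pi_i|=1$, and $|\pi_i^j|\le1/s$ if $i$ is a helper of $j$;
\item[(b)] $\rho\preceq\sum_{i\in I}\pi_i$ for every set $I$ of $r$ nodes;
\item[(c)] $\rho^j\preceq\pi_j+\sum_{i\in N_j}\pi_i^j$ for every $j$, and the two sides have equal mass.
\end{itemize}
Then, for some $\alpha$ and every sufficiently large field, there is an MSR code with these designated helpers and the following structure. Node $i$ stores $\alpha\pi_i(\omega)$ symbols of each label $\omega$. The code is defined by $\alpha\rho(\omega)$ checks of each label $\omega$, together with $\alpha(r-|\rho|)$ further checks of label $(0,\emptyset)$. A check involves only symbols whose labels are at least its own. A helper of $j$ sends its symbols with $j\in B$.
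\end{lemma}
\begin{IEEEproof}
By (b), $|\rho|\le r$. Add the missing mass to $\rho$ at $(0,\emptyset)$. This preserves (c), and it preserves (b) because the only up-set containing $(0,\emptyset)$ is the set of all labels. Let $\alpha$ be a multiple of $s$ that clears all denominators. Form an $r\alpha\times n\alpha$ matrix with a row for each check and a column for each symbol. Place a new indeterminate wherever the row label is at most the column label, and zeros elsewhere.

Consider two kinds of square submatrices. The first has all the rows, and the columns of $r$ nodes. The second has the rows with $j\in B$, all the columns of node $j$, and the columns with $j\in B$ of the nodes in $N_j$. In either kind, a set of rows has nonzero entries in every column whose label lies in the up-set generated by these rows. So (b) and (c) give Hall's condition, and the nonzero entries contain a perfect matching. The determinants are therefore nonzero polynomials \cite{Edmonds}. Over a large field, choose the entries so that none of them vanishes, and let the code be the kernel of the matrix.

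The submatrices of the first kind show that the code has dimension $k\alpha$ and is MDS. The checks with $j\in B$ involve only symbols with $j\in B$. Once the helpers have sent theirs, the remaining unknowns satisfy a system whose matrix is of the second kind. Solving it gives $W_j$. By (a), each helper sends at most $\alpha/s$ symbols.
\end{IEEEproof}

\medskip
The next lemma supplies the layers for Theorem~\ref{thm:one}. In it, $w_a$ is the share of a node taken by layer $a$, $m_a$ is the excess of checks in that layer, and $q_a$ is the saving made at the idle node.

\begin{lemma}\label{lem:layers}
Let $s\ge2$, $t\ge1$ and $L=2r$. There is a constant $c_0(s,t)>0$ such that, for every integer $\ell\ge1$, there are rational numbers $p_a,w_a,m_a,q_a$, $0\le a\le L$, with
\begin{gather*}
\frac1{s+\ell}=p_0<p_1<\dots<p_L<1,\qquad q_a\ge q_0=0,\\
w_a>0,\qquad \sum_aw_a=1,\qquad w_0\ge c_0/\ell,
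\end{gather*}
that satisfy the following conditions.
\begin{itemize}
\item[(i)] $m_ap_a+q_a=w_a(1-sp_a)$ for every $a$.
\item[(ii)] The numbers $g_a=p_a-q_a/w_a$ satisfy $g_a\ge p_a/(2-p_a)$.
\item[(iii)] If $\psi(x)=x^u(1-x)^v$ with integers $u,v\ge0$ and $u+v\le r$, then the sums
\[
T_b=\sum_{a=0}^b\big(m_a\psi(p_a)+q_a\psi'(p_a)\big)
\]
are nonnegative for $b<L$, and $T_L=0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For $1\le a\le L$, put $y_a=a-(L+1)/2\ne0$ and $p_a=1/s+hy_a$, where $h>0$ is a small rational number. Since $p_0\le1/(s+1)$, the differences $p_a-p_0$ stay away from zero as $h\to0$. For this reason all the constants in the $O$-terms below depend only on $s$ and $t$, and not on $\ell$. Define $m_a$ and $q_a$ by the expansion
\begin{align*}
F(z)&=\frac{1}{(z-p_0)\prod_{a=1}^L(z-p_a)^2}\\
&=\sum_{a=0}^L\left(\frac{m_a}{z-p_a}+\frac{q_a}{(z-p_a)^2}\right),
\end{align*}
and define $w_a$ by (i). We normalize at the end.

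The $a$th term in (iii) is the residue of $\psi F$ at $p_a$. Since $\psi F=O(z^{-2})$ at infinity, the residues sum to zero, so $T_L=0$. The pole at $p_0$ is simple, so $q_0=0$ and
\[
1\le m_0=\prod_{a=1}^L(p_a-p_0)^{-2}=O(1),\qquad w_0=\frac{m_0}{\ell}.
\]
In particular $T_0>0$, and (ii) holds for $a=0$.

For $a\ge1$, with $b$ ranging over $\{1,\dots,L\}\setminus\{a\}$, put
\[
\kappa_a=\prod_b(a-b)^{-2},\qquad \lambda_a=\sum_b\frac{2}{b-a}.
\]
Evaluating $(z-p_a)^2F(z)$ and its logarithmic derivative at $p_a$ gives
\[
q_a=\frac{h^{2-2L}\kappa_a}{p_a-p_0}>0,\qquad m_a=q_a\left(\frac{\lambda_a}{h}-\frac1{p_a-p_0}\right).
\]
The number $\lambda_a$ is positive for $a\le L/2$ and negative for $a>L/2$, so its sign is opposite to that of $y_a$. Since $1-sp_a=-shy_a$, we get
\[
w_a=\frac{q_a}{h^2}\left(-\frac{\lambda_a}{s^2y_a}+O(h)\right).
\]
For small $h$, therefore, $w_a>0$ and $g_a=p_a-O(h^2)$. This gives (ii), as $p_a\to1/s<1$.

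For $1\le b<L$ we have
\[
h^{2L-1}T_b=\frac{\psi(1/s)}{1/s-p_0}\sum_{a=1}^b\kappa_a\lambda_a+O(h).
\]
The sequence $\kappa_a\lambda_a$ is first positive and then negative, and it changes sign under $a\mapsto L+1-a$. Its total is thus zero and its proper partial sums are positive. There are finitely many $\psi$, so (iii) holds for small $h$.

Fix such an $h$, depending only on $s$ and $t$. Then $\sum_aw_a$ is bounded in terms of $s$ and $t$. Dividing all $w_a$, $m_a$ and $q_a$ by this sum preserves (i)--(iii) and leaves $w_0\ge c_0/\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:one}]
We may assume $k>\ell_1+2\ell_2$. Take the numbers of Lemma~\ref{lem:layers} with $\ell=\ell_2$, and put $\rho_a=rw_a+m_a$. By (i),
\begin{equation}\label{eq:rho}
\rho_ap_a=w_a\big(1+g_a+(t-1)p_a\big)>0.
\end{equation}
The identity $T_L=0$ for $\psi=1$ and for $\psi=x$, together with (i), gives
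\begin{equation}\label{eq:means}
\sum_a\rho_a=r,\qquad\sum_aw_ap_a=\frac1s .
\end{equation}

\emph{The construction.} Choose a set $Z$ of $t-1$ or $t$ nodes so that $n-|Z|$ is even, and a subset $Z_0\subseteq Z$ of size $t-1$. Split the other nodes into pairs $\{j,j^*\}$. For a paired node $j$, let $N_j=\{j^*\}\cup Z_0$. For $z\in Z$, let $N_z$ be any $t$ other nodes.

Let $\mu_a$ be the law of the label $(a,B)$, where $B$ contains each paired node with probability $p_a$ and each node of $Z$ with probability $1/s$, all independently. For a paired node $i$, let $\mu_{a,i}$ be the same law with the probability of $i^*$ lowered to $g_a$. For $i\in Z$, let $\mu_{a,i}=\mu_a$. Put
\[
\rho=\sum_a\rho_a\mu_a,\qquad\tilde\pi_i=\sum_aw_a\mu_{a,i},
\]
and obtain $\pi_i$ from $\tilde\pi_i$ by adding $i$ to $B$. Then $\tilde\pi_i\preceq\pi_i$. We check the conditions of Lemma~\ref{lem:code}. Condition (a) follows from \eqref{eq:means}, since $j^*$ is not a helper of $j$.

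\emph{Condition (b).} We prove the stronger statement that
\begin{equation}\label{eq:list}
\rho\preceq\tilde\pi_{i_1}+\dots+\tilde\pi_{i_r}
\end{equation}
for every list of $r$ nodes in which no paired node is repeated. Let $A$ be the set of partners of the paired nodes in the list. Fix $Y\subseteq A$, and let $\psi(x)=x^{|Y|}(1-x)^{|A|-|Y|}$. Consider the labels of level $a$ with $B\cap A=Y$. The left side of \eqref{eq:list} gives them mass $\rho_a\psi(p_a)$. On the right, the probability of each element of $A$ is changed from $p_a$ to $g_a$ in exactly one term, and each term has at most one change. By the product rule, the mass on the right is
\[
w_a\big(r\psi(p_a)+(g_a-p_a)\psi'(p_a)\big)=rw_a\psi(p_a)-q_a\psi'(p_a).
\]
The difference between the two masses is the $a$th term of (iii).

Given the level $a$ and the event $B\cap A=Y$, the set $B\setminus A$ has the same product law on both sides. Let $\phi_a$ be the resulting conditional probability of an up-set $U$. It is nondecreasing in $a$, because $p_a$ increases. Summation by parts shows that the contribution of $Y$ to the left side minus the right side, evaluated at $U$, is
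\[
\sum_{b=0}^{L-1}T_b(\phi_b-\phi_{b+1})\le0 .
\]
Summing over $Y$ proves \eqref{eq:list}.

\emph{Condition (c).} First let $z\in Z$. Apply \eqref{eq:list} to the list made of $N_z$ and $s$ copies of $z$, and restrict to $z\in B$. In each measure of \eqref{eq:list}, $z$ belongs to $B$ with probability $1/s$ independently of everything else. Hence $s\tilde\pi_z^z=\pi_z$, and (c) follows, with mass $r/s=1+t/s$ on both sides.

Now let $j$ be paired, and work at a single level $a$. Let $\nu(x)$ be $\mu_a$ with the probability of $j$ changed to $1$ and that of $j^*$ changed to $x$. The left side of (c) is $\rho_ap_a\nu(p_a)$. On the right, each node of $Z_0$ contributes a measure of mass $w_ap_a$ that dominates $w_ap_a\nu(p_a)$. The nodes $j$ and $j^*$ together contribute
\[
w_a\nu(g_a)+w_ag_a\nu(1)=w_a(1+g_a)\,\nu\Big(\frac{2g_a}{1+g_a}\Big).
\]
By (ii), $2g_a/(1+g_a)\ge p_a$. So \eqref{eq:rho} gives both the domination and the equality of masses.

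\emph{Secrecy.} Take the code of Lemma~\ref{lem:code}. It has no further checks, since $|\rho|=r$. Fix $\Es$ and $\Ed$, and let
\[
\theta=\mu_0(B\cap\Ed=\emptyset)\ge(1-p_0)^{\ell_2}(1-1/s)^t\ge2^{-t}/3 .
\]
Call a label \emph{hidden} if it has level $0$ and $B\cap\Ed=\emptyset$. Since $g_0=p_0$, every uncompromised node has $\alpha w_0\theta$ symbols with hidden labels. Only checks with hidden labels involve these symbols. By \eqref{eq:rho}, the number of such checks is
\[
\alpha\rho_0\theta=\alpha w_0\theta\,(1/p_0+t)=\alpha w_0\theta\,(r+\ell_2).
\]
A codeword supported on these symbols shows Eve only zeros. Therefore
\[
\dim\cK(\Es,\Ed)\ge\alpha w_0\theta\,(n-\ell_1-\ell_2-r-\ell_2).
\]
Since $n-r=k$ and \eqref{eq:kernel} is attainable, the theorem holds with $c=2^{-t}c_0/3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:many}]
All labels in this proof have level $0$, and we identify them with sets. Put
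\[
p=\frac{160}{r},\qquad P=1-\frac1{4r^2},\qquad\gamma=e^{-640}.
\]
If $K$ is large enough, then $sp\le\gamma/3$ and $(1-p)^{2t}\ge\gamma$.

\emph{The idle sets.} Split the nodes into two halves, as equal as possible, and write $M_i=\{j:i\in N_j\}$. Let $\Gamma$ be the bipartite graph on two copies of $[n]$ that joins $j$ on the left to $i$ on the right when $i\in N_j$. We require that $N_j$ lie in the half not containing $j$, that $|M_i|\le2t$, and that $\Gamma$ have no cycle of length at most $2r$. For large $n$ this is achieved by adding edges one at a time. Indeed, at each step at most $\lceil n/2\rceil/2$ nodes of the required half already have $|M_i|=2t$, and the number of vertices within distance $2r$ of $j$ is bounded in terms of $r$.

\emph{The construction.} Let $\mu_x$ be the law of a set containing each node independently with probability $x$. Let $\mu_{x,i}$ be $\mu_x$ conditioned on $B\cap M_i=\emptyset$. Let $\eta_x$ be the sum of the laws of the intersections of a $\mu_x$-random set with the two halves, so that $|\eta_x|=2$. Take rational numbers $0<p_0\le p_1=p$ and $w_0,w_1,w_2\ge0$ with
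\begin{equation}\label{eq:weights}
\begin{gathered}
w_0+w_1+w_2=1,\qquad w_0/p_0\le w_1/p,\\
w_0p_0+w_1p_1+w_2P=1/s .
\end{gathered}
\end{equation}
Put
\begin{align*}
\rho&=\frac{w_0}{p_0}\eta_{p_0}+\frac{w_1}{p_1}\eta_{p_1}+w_2\Big(t+\frac1P\Big)\mu_P,\\
\tilde\pi_i&=w_0\mu_{p_0,i}+w_1\mu_{p_1,i}+w_2\mu_P,
\end{align*}
and again obtain $\pi_i$ by adding $i$ to $B$. Condition (a) follows from \eqref{eq:weights}.

We check (c) term by term. For $a=0,1$, the corresponding term of $\rho^j$ has mass $w_a$ and is supported on subsets of the half containing $j$. That half is disjoint from $M_j$, so the term is dominated by the matching term of $\pi_j$. The matching terms of the idle nodes never contain $j$. The last term of $\rho^j$ is $w_2(tP+1)$ times $\mu_P$ conditioned on $j\in B$. It is dominated by the last terms on the right, where node $j$ supplies mass $w_2$ and each idle node supplies mass $w_2P$. The masses agree.

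For (b), fix $I$ with $|I|=r$. After cancelling multiples of $\mu_P$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{a=0}^1\frac{w_a}{p_a}\eta_{p_a}\preceq\sum_{a=0}^1w_a\sum_{i\in I}\mu_{p_a,i}+\tau\mu_P,
\end{equation}
where $\tau=w_2(s-1/P)$. By \eqref{eq:weights},
\begin{equation}\label{eq:tau}
\tau P=w_0(1-sp_0)+w_1(1-sp_1)\ge w_1/2 .
\end{equation}
For each node $b$ put $n_b=|I\cap N_b|$, and let $j$ be a node with $n_j$ largest. We prove \eqref{eq:goal} separately on the sets that contain $j$ and on those that do not. In both parts we delete the coordinate $j$, and keep the names $\mu_x$ and $\mu_{x,i}$ for the resulting laws on subsets of $[n]\setminus\{j\}$.

\emph{Sets containing $j$.} Choose a set $I'$ of $s$ nodes in $I\setminus N_j$. By \eqref{eq:tau}, it suffices to show for $x=p_0$ and $x=p_1$ that
\[
\mu_x\preceq x\sum_{i\in I'}\mu_{x,i}+(1-sx)\mu_P .
\]
Both sides have mass $1$, so we may compare them on a down-set $D$. Let $y=\mu_x(D)$. The event on which $\mu_{x,i}$ is conditioned has probability at least $\gamma$, so $\mu_{x,i}(D)\le\min\{1,y/\gamma\}$. The union of two independent samples of $\mu_x$ has a product law of density at most $2x\le P$, so $\mu_P(D)\le y^2$. The right side therefore gives $D$ mass at most
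\[
sx\min\{1,y/\gamma\}+(1-sx)y^2 .
\]
Recall that $sx\le\gamma/3$. For $y\le1/2$, this mass is at most $y/3+y/2\le y$. For $y\ge1/2$, it is at most $y^2+(1-y^2)/3\le y$. This proves the first part.

\emph{Sets not containing $j$.} Here the left side of \eqref{eq:goal} is dominated by $(4w_1/p)\mu_p$. The right side is at least $w_1(1-p)\sum_{i\in I}\mu_{p,i}+\tau(1-P)\mu_P$. By \eqref{eq:tau}, it suffices to show for every up-set $U$ that
\begin{equation}\label{eq:second}
\frac r{20}\,\mu_p(U)\le\sum_{i\in I}\mu_{p,i}(U)+\frac{\mu_P(U)}{4r^2}.
\end{equation}
Let $B$ have law $\mu_p$, and let $\xi_i$ be the indicator of the event $B\cap M_i=\emptyset$ divided by its probability. Then $0\le\xi_i\le1/\gamma$, $\mathbb{E}\,\xi_i=1$ and $\mu_{p,i}(U)=\mathbb{E}[\xi_i1_U]$. Let $\Omega$ be the event $\sum_{i\in I}\xi_i<r/20$. We have
\[
\frac r{20}\,\mu_p(U)\le\sum_{i\in I}\mu_{p,i}(U)+\frac r{20}\,\mu_p(U\cap\Omega).
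\]
The event $\Omega$ depends only on the coordinates in $Q=\bigcup_{i\in I}M_i\setminus\{j\}$. Since $|Q|\le2r^2$, we have $P^{|Q|}\ge1/2$. Hence
\begin{align*}
\mu_p(U\cap\Omega)&\le\mu_p(\Omega)\,\mu_p(B\cup Q\in U)\\
&\le\mu_p(\Omega)\,\mu_P(B\cup Q\in U)\le2\mu_p(\Omega)\mu_P(U).
\end{align*}
So \eqref{eq:second} holds if $\mu_p(\Omega)\le2r^{-3}$. For large $K$, this follows from the estimate
\begin{equation}\label{eq:omega}
\mu_p(\Omega)\le(10p)^4+e^{-\gamma^2r/20},
\end{equation}
which we now prove. We use Hoeffding's inequality \cite{Hoeffding} in the following form: if $m$ independent variables in $[0,1/\gamma]$ have means at least $1$, their sum is below $m/2$ with probability at most $e^{-\gamma^2m/2}$.

Suppose first that $n_j\ge r/10$. Since $\Gamma$ has no $4$-cycle, the sets $M_i\setminus\{j\}$ for $i\in I\cap N_j$ are disjoint. The corresponding $\xi_i$ are independent, and \eqref{eq:omega} follows.

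Otherwise $n_b<r/10$ for all $b$. Call $b\ne j$ \emph{shared} if $n_b\ge2$. The shared nodes on the left and $I$ on the right span a forest in $\Gamma$, since a cycle there would have length at most $2r$. Summing over shared $b$ thus gives $\sum_b(n_b-1)\le r$, and so $\sum_bn_b\le2r$. Let $X$ be the sum of $n_{b_1}n_{b_2}n_{b_3}n_{b_4}$ over ordered quadruples of distinct shared elements of $B$. Then $\mathbb{E}X\le(2rp)^4$. If the numbers $n_b$ of the shared elements of $B$ add up to at least $r/2$, choosing $b_1,\dots,b_4$ in turn shows that $X\ge(r/5)^4$. By Markov's inequality, this has probability at most $(10p)^4$.

In the remaining case, at least $r/2$ nodes $i\in I$ have no shared element of $B$ in $M_i$. Given the shared coordinates, their variables $\xi_i$ are independent and have means at least $1$. Hoeffding's inequality completes the proof of \eqref{eq:omega}, and with it that of (b).

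\emph{Secrecy.} In the code of Lemma~\ref{lem:code}, each uncompromised node has at least $\alpha\sigma'$ symbols with $B\cap\Ed=\emptyset$, where
\[
\sigma'=w_0(1-p_0)^{\ell_2}+w_1(1-p)^{\ell_2}.
\]
A codeword supported on these symbols shows Eve only zeros, and there are $r\alpha$ checks in all. Hence $C\ge(k-\ell_1-\ell_2)\sigma'-r$.

It remains to choose the parameters in \eqref{eq:weights}. Taking $w_0=0$ gives $w_1=(P-1/s)/(P-p)\ge P-1/s$, and so
\[
\sigma'\ge w_1-\ell_2p\ge1-\frac1s-\frac{161\,\ell_2}{r}.
\]
Alternatively, take $p_0=\min\{p,1/(2\ell_2)\}$ and $w_0=w_1p_0/p$. The equations \eqref{eq:weights} have a positive rational solution because $p<1/s<P$. Here $w_2\le1/(sP)\le2/3$ and $w_0\le w_1$, so $w_1\ge1/6$. Thus
\[
\sigma'\ge\frac{w_0}{2}\ge\frac1{12}\min\Big\{1,\frac r{320\,\ell_2}\Big\}\ge\frac{\min\{1,r/\ell_2\}}{4000}.
\]
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
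For $k<d\le n-2$, the exponential loss of secrecy in linear MSR codes is a consequence of requiring every helper set to be usable. With one designated helper set per node, and at the same storage and bandwidth, the secret fraction of a long code is of order $\min\{1,t/\ell_2\}$ for fixed $d-k$. We have not determined the exact capacity, even for $t=1$. It is also open how small the node size can be in Theorem~\ref{thm:one}, and whether Theorem~\ref{thm:many} has an analogue when $t$ grows in proportion to $n$. Finally, it would be useful to have codes with this secrecy that can fall back on other helper sets when a designated helper is unavailable.

\end{document}
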